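# A Gauss–Bonnet Theorem for the Central Trajectory and the Iteration Complexity of Hyperbolic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Information geometry attaches two embedding curvatures to the central trajectory of a strictly feasible pair of conic programs. We show that they obey a global law. For a symmetric cone with its log-determinant barrier, the weighted integral of the difference of their squares equals $2\chi/3$, where $\chi$ is a rational number determined by the two ends of the trajectory. In linear programming, $\chi$ is the number of variables that vanish on the optimal face minus the number that are unbounded on the feasible region. For the barrier of a hyperbolic polynomial of degree $\theta$ the formula becomes an inequality, and equality for all data forces the cone to be symmetric.

We draw two consequences for hyperbolic programs. First, the primal-dual curvature integral is at most a constant plus $O(\theta^{1/4})$ times the curvature integral of the path that lies in the hyperbolicity cone. The exponent is optimal. The same bound with the opposite path holds for symmetric cones and fails for a three-dimensional hyperbolicity cone.

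Second, we give a predictor-corrector algorithm with a neighborhood of fixed size. From a nearly central point, in exact arithmetic, its iteration count equals an explicit curvature integral up to absolute factors and an additive term doubly logarithmic in the gap reduction. If the primal trajectory converges at rate $O(\mu)$, it reaches $\mu=\epsilon$ in $O(\log\log(1/\epsilon))$ iterations, with a constant depending on the instance.

**Key words:** interior-point methods, information geometry, embedding curvature, Gauss–Bonnet theorem, symmetric cones, hyperbolic programming, iteration complexity

## 1 Introduction

### 1.1 Setting and background

Let $\Omega$ be a proper open convex cone in a finite-dimensional space $\mathbf E$, with open dual cone $\Omega^*$. Let $F$ be a $\theta$-normal barrier on $\Omega$, that is, a self-concordant barrier with $F(ax)=F(x)-\theta\log a$. For a subspace $\mathbf T\subset\mathbf E$ with annihilator $\mathbf T^*$, consider

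$$\min\{\langle c,x\rangle: x\in(d+\mathbf T)\cap\operatorname{cl}\Omega\},\qquad \min\{\langle s,d\rangle: s\in(c+\mathbf T^*)\cap\operatorname{cl}\Omega^*\}.\tag{1}$$

We assume throughout that $\mathcal P=(d+\mathbf T)\cap\Omega$ and $\mathcal D=(c+\mathbf T^*)\cap\Omega^*$ are nonempty. For each $\mu>0$ there is then a unique $x(\mu)\in\mathcal P$ with $s(\mu)=-\mu F'(x(\mu))\in\mathcal D$. These points form the central trajectory. We put $t=1/\mu$.

Kakihara, Ohara and Tsuchiya [8] regard $\mathcal P$ and $\mathcal D$ as submanifolds of one dually flat space. Along the trajectory they obtain two embedding curvatures. In their convention, $H^*_{\mathcal P}$ measures the bending of $s(\mu)$ and $H_{\mathcal D}$ measures the bending of $x(\mu)$. The associated integrals over $[t_1,t_2]$ are

$$I_{\mathcal P}=\int\|\tfrac12H^*_{\mathcal P}\|^{1/2}dt,\quad I_{\mathcal D}=\int\|\tfrac12H_{\mathcal D}\|^{1/2}dt,\quad I_{PD}=\int\left(\|\tfrac12H^*_{\mathcal P}\|^2+\|\tfrac12H_{\mathcal D}\|^2\right)^{1/4}dt.\tag{2}$$

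For linear programming (LP) they identify $I_{PD}$ with the integral that predicts the iteration count of the Mizuno–Todd–Ye (MTY) algorithm [12]. Their aim is a global geometric theory of the trajectory in which iteration counts are curvature integrals.

Their work leaves two questions. The two curvatures are orthogonal components of one vector, so at a single point either may vanish without the other. Does one constrain the other along the trajectory? Also, for general cones the link with iteration counts is only a limit in which the neighborhood shrinks to zero. What holds for a fixed neighborhood? We answer both questions for hyperbolic programs, which include LP, second-order cone programming and semidefinite programming (SDP).

### 1.2 Earlier work on curvature and complexity

The integral $I_{PD}$ goes back to Sonnevend, Stoer and Zhao [21]. For LP, Zhao and Stoer [22] bounded the iteration count by multiples of $I_{PD}$ and $\log(t_2/t_1)$. Monteiro and Tsuchiya [13] proved the asymptotic formula for the iteration count and bounded $I_{PD}(0,\infty)$ in terms of the constraint matrix. The asymptotic formula and the Pythagorean form of $I_{PD}$ were extended to symmetric cones in [9, 10]. For general barriers, asymptotic estimates appear in [18, 19].

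Other global results concern different quantities. The Euclidean total curvature of the central path is studied in [1, 3, 4], and its Riemannian length in [15, 16]. For LP, Allamigeon et al. [2] compare primal and dual piecewise linear approximations coordinate by coordinate. We know of no earlier exact formula for an integral of the embedding curvatures, or of a bound on one of $I_{\mathcal P},I_{\mathcal D}$ by the other.

Hyperbolic barriers and their long-step properties are due to Güler [5]; see also Renegar [20]. Nesterov and Tunçel [17] proved local superlinear convergence for a class of barriers containing these. They assume a sharp minimum and a further boundedness condition. Our predictor estimate adapts the computation in [12], and tightening the neighborhood to obtain superlinear convergence is a known device, used for example in [17].

### 1.3 Main results

In all results below, $F=-\log h$ for a hyperbolic polynomial $h$ of degree $\theta$. We write $L=\log(t_2/t_1)$.

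Section 3 contains the Gauss–Bonnet theorem. Suppose $h(x(\mu))$ has order $\mu^{\alpha_0}$ as $\mu\to0$ and order $\mu^{\alpha_\infty}$ as $\mu\to\infty$, and put $\chi=\alpha_0-\alpha_\infty$. For a symmetric cone, with $h$ its determinant,

$$\int_0^\infty\left(\|H_{\mathcal D}\|^2-\|H^*_{\mathcal P}\|^2\right)t^3\,dt=\frac23\,\chi.\tag{3}$$

For an LP over a polytope with a unique nondegenerate optimal vertex, $\chi$ is the dimension of the polytope. Thus the left side does not see the numerical data, however often the trajectory turns.

For general $h$, formula (3) holds with "$\ge$", and equality for all data forces $\Omega$ to be symmetric. An exact formula survives in terms of a *spectral curvature* $\kappa$, computed from the eigenvalues of the tangent vector.

Section 4 uses the local form of this theorem to prove, on every interval,

$$I_{PD}\le 8+121\,\theta^{1/4}I_{\mathcal D}.$$

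For symmetric cones the same holds with $I_{\mathcal P}$. The exponent $1/4$ is optimal for LP. A three-dimensional hyperbolic program has $I_{\mathcal P}=0$ and $I_{\mathcal D}=\infty$, so in general the control goes one way only.

Section 5 gives an algorithm that solves three Newton systems per iteration and does not use the conjugate barrier. From a nearly central point at $t_1$, the number $N$ of iterations needed to reach $t_2$ satisfies

$$\tfrac12J\le N\le16J+\log_2(1+L)+1,\qquad J=\int_{t_1}^{t_2}\frac{dt}{2t\,\operatorname{arsinh}\frac1{2\sqrt\kappa}}.$$

The Gauss–Bonnet identity converts this into a bound by the embedding curvature alone:

$$N=O\left(1+L+\theta^{1/6}L^{1/3}I_{\mathcal D}^{2/3}\right).$$

It also shows that on a fixed instance $N=O(\log\log t_2)$ exactly when $t^2\|H_{\mathcal D}\|\to0$ as $t\to\infty$. This is the case whenever $x(\mu)$ converges at rate $O(\mu)$.

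## 2 Curvature of the Central Trajectory

### 2.1 The embedding curvatures

For $x\in\Omega$ let $(w,k)_x=F''(x)[w,k]$, with norm $|w|_x$. Let $\Pi_x$ be the orthogonal projection onto $\mathbf T$. Define a commutative product by

$$(w\circ k,l)_x=-\tfrac12F'''(x)[w,k,l].$$

Logarithmic homogeneity gives $F'(x)[w]=-(x,w)_x$, $x\circ w=w$ and $|x|_x^2=\theta$. Along the trajectory we omit the subscript $x$. A dot denotes differentiation in $\tau=\log\mu$, and a prime on $x$ or $s$ denotes differentiation in $\mu$. Put

$$u=\dot x,\qquad v=x-u,\qquad p=u\circ v,\qquad \xi=\Pi p,\qquad \eta=p-\xi.$$

The following proposition restates computations of [8, Section 3].

**Proposition 2.1.** *We have $u=\Pi x$ and*

$$\mu^2x''=\dot u-u=-2\xi,\qquad \mu s''=-2F''(x)\eta.\tag{4}$$

*Consequently $\|H_{\mathcal D}\|=2|\xi|/t^2$, $\|H^*_{\mathcal P}\|=2|\eta|/t^2$, and*

$$I_{\mathcal D}=\int|\xi|^{1/2}d\tau,\qquad I_{\mathcal P}=\int|\eta|^{1/2}d\tau,\qquad I_{PD}=\int|p|^{1/2}d\tau.$$

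*Proof.* Differentiating $s=-\mu F'(x)$ gives $s'=F''(x)v$. Since $s'\in\mathbf T^*$ and $u\in\mathbf T$, we get $u=\Pi x$. A second differentiation gives $\mu s''=F'''(x)[u,v]+F''(x)(u-\dot u)$, that is,

$$\mu^2x''+F''(x)^{-1}\mu s''=-2p.$$

The first summand lies in $\mathbf T$ and the second is orthogonal to $\mathbf T$. This proves (4).

By [8, Proposition 3.3 and Lemma 3.4], $H_{\mathcal D}$ is the second derivative of $t\,x(1/t)$, measured at the point $t\,x(1/t)$. Likewise $H^*_{\mathcal P}$ is the second derivative of $t\,s(1/t)$, measured in the dual norm at $x(1/t)$. These derivatives are $t^{-3}x''$ and $t^{-3}s''$, and the remaining formulas follow. ∎

Orthogonality of $\mathbf T$ and $\mathbf T^*$ also gives, for all $\mu,\nu>0$,

$$\langle s(\mu),x(\nu)\rangle+\langle s(\nu),x(\mu)\rangle=\theta(\mu+\nu).\tag{5}$$

Both terms are positive. Taking $\nu=1$ shows that $x(\mu)$ and $s(\mu)$ are $O(1+\mu)$.

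For a barrier of class $C^4$ we define the quartic form

$$W_x(w)=F''''(x)[w,w,w,w]-6\,|w\circ w|_x^2.$$

### 2.2 Hyperbolic barriers and the spectral curvature

A homogeneous polynomial $h$ of degree $\theta$ is *hyperbolic* in the direction $e$ if $h(e)>0$ and $\lambda\mapsto h(\lambda e-w)$ has only real roots for every $w$. Its hyperbolicity cone $\Omega$ is the component of $\{h\ne0\}$ containing $e$. We assume that $\Omega$ contains no line.

Then $\Omega$ is convex, $h$ is hyperbolic in every direction $x\in\Omega$, and $F=-\log h$ is a $\theta$-normal barrier [5, 20]. The roots of $h(\lambda x-w)$ are the *eigenvalues of $w$ at $x$*. We call (1) with this barrier a *hyperbolic program*. If $h$ is the determinant of a Euclidean Jordan algebra, we call it a *symmetric cone program*.

**Theorem 2.2** (Helton and Vinnikov [6]; Lewis, Parrilo and Ramana [11]). *For $x\in\Omega$ and $w,k\in\mathbf E$ there are real symmetric $\theta\times\theta$ matrices $U,V$ such that*

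$$h(a_0x+a_1w+a_2k)=h(x)\det(a_0I+a_1U+a_2V).$$

We say that $U,V$ *represent* $w,k$ at $x$. We may take $U=\operatorname{diag}(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $w$. Differentiation gives

$$F'(x)[k]=-\operatorname{tr}V,\quad (w,k)_x=\operatorname{tr}UV,\quad (w\circ w,k)_x=\operatorname{tr}U^2V,\quad F''''(x)[w,w,w,w]=6\operatorname{tr}U^4.\tag{6}$$

If all $1+\lambda_i$ are positive, then $z=x+w\in\Omega$ and

$$F'(z)[k]=-\sum_i\frac{V_{ii}}{1+\lambda_i},\qquad |k|_z^2=\sum_{i,j}\frac{V_{ij}^2}{(1+\lambda_i)(1+\lambda_j)}.\tag{7}$$

In particular,

$$\min_i(1+\lambda_i)\,|k|_z\le|k|_x\le\max_i(1+\lambda_i)\,|k|_z.\tag{8}$$

From now on $\lambda_i$ denotes the eigenvalues of $u$ at $x(\mu)$, unless stated otherwise. Put

$$\pi_i=\lambda_i(1-\lambda_i),\qquad \kappa=\Big(\sum_i\pi_i^2\Big)^{1/2},\qquad \ell=\sqrt{1+4\kappa}.$$

We call $\kappa$ the *spectral curvature*. Since $(1-2\lambda_i)^2=1-4\pi_i$, both $|1-2\lambda_i|$ and $|\lambda_i|$ are at most $\ell$.

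**Lemma 2.3.** *For a hyperbolic program, $W\ge0$ and*

$$\kappa^2=|\xi|^2+|\eta|^2+\tfrac16W(u).\tag{9}$$

*Hence $|\xi|\le|p|\le\kappa\le\theta/2$. For a symmetric cone program, $W=0$ and $\kappa=|p|$.*

*Proof.* Represent $w$ and $q=w\circ w$ by $U,V$. Then $|q|^2=\operatorname{tr}U^2V\le(\operatorname{tr}U^4)^{1/2}|q|$, so $W(w)\ge0$.

For $w=u$ we have $p=u-q$. Thus $|p|^2=\sum\lambda_i^2-2\sum\lambda_i^3+|q|^2$, which gives (9). Also $\kappa\le|u||v|\le\theta/2$, because $|u|^2+|v|^2=\theta$.

On a symmetric cone the automorphisms act transitively and change $F$ only by constants. We may therefore take $x$ to be the unit element. There $\circ$ is the Jordan product and $|w\circ w|^2=\operatorname{tr}w^4$, so $W=0$. ∎

**Lemma 2.4.** *At each point of the trajectory of a hyperbolic program there are numbers $r_i$ such that, for every polynomial $\varphi$,*

$$\frac d{d\tau}\sum_i\varphi(\lambda_i)=\sum_i\varphi'(\lambda_i)r_i,\qquad \sum_i\pi_ir_i=\kappa^2-2|\xi|^2,\qquad \sum_ir_i^2\le\kappa^2.\tag{10}$$

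*Either $\kappa\equiv0$, or $\kappa>0$ everywhere and $|\dot\kappa|\le\ell\kappa$.*

*Proof.* The sum $\sum\varphi(\lambda_i)$ is a smooth function of $(x,u)$, since the power sums of the eigenvalues are multiples of derivatives of $F$. By (4), $(x,u)$ moves with velocity $(u,u-2\xi)$.

Represent $u,\xi$ at $x$ by $U=\operatorname{diag}(\lambda_i)$ and $V$. The eigenvalues of $u+\epsilon(u-2\xi)$ at $x+\epsilon u$ are those of

$$(I+\epsilon U)^{-1}\big(U+\epsilon(U-2V)\big)=U+\epsilon(U-U^2-2V)+O(\epsilon^2).$$

So the first formula holds with $r_i=\pi_i-2V_{ii}$. By (6), $\sum\pi_iV_{ii}=(p,\xi)=|\xi|^2$ and $\sum V_{ii}^2\le|\xi|^2$. These give the other two formulas.

Finally, $|d\kappa^2/d\tau|=2\left|\sum\pi_i(1-2\lambda_i)r_i\right|\le2\ell\kappa^2$. Since $\ell$ is bounded, Gronwall's inequality gives the last assertion. ∎

## 3 A Gauss–Bonnet Theorem

### 3.1 The local identity

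Put $g=(x,u)=|u|^2\in[0,\theta]$ and $y=(u,\xi)=(u,p)$. Then

$$g=-\frac d{d\tau}F(x)=\frac d{d\mu}\langle c,x(\mu)\rangle.$$

The next proposition does not require hyperbolicity.

**Proposition 3.1.** *For every $\theta$-normal barrier of class $C^4$,*

$$\dot g=-2y,\qquad \dot y=y+3\left(|\eta|^2-|\xi|^2\right)+\tfrac12W(u).$$

*Consequently*

$$\mu^2\frac{d^3}{d\mu^3}\langle c,x(\mu)\rangle=\ddot g-\dot g=6\left(|\xi|^2-|\eta|^2\right)-W(u).\tag{11}$$

*Proof.* From $g=-F'(x)[u]$ and (4) we get $\dot g=-|u|^2+(x,u-2\xi)=-2(u,\xi)$.

Let $q=u\circ u=u-p$. Since $y=F''[u,u]+\frac12F'''[u,u,u]$,

$$\dot y=-2(q,u)+(2u-3q,\dot u)+\tfrac12F''''[u,u,u,u].$$

The three terms are

$$-2(q,u)=-2g+2y,$$

$$(2u-3q,\dot u)=(3p-u,u-2\xi)=5y-g-6|\xi|^2,$$

$$\tfrac12F''''[u,u,u,u]=\tfrac12W(u)+3\left(g-2y+|p|^2\right).$$

Their sum is $y+3|p|^2-6|\xi|^2+\frac12W(u)$, and $|p|^2=|\xi|^2+|\eta|^2$. ∎

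For a hyperbolic program, (9) turns these formulas into

$$\dot y=y+3\kappa^2-6|\xi|^2,\qquad \ddot g-\dot g=12|\xi|^2-6\kappa^2.\tag{12}$$

### 3.2 The global theorem

The trajectory of a hyperbolic program is a semialgebraic curve. Hence $x(\mu)$, $h(x(\mu))$, $\kappa$, $|\xi|$ and $|\eta|$ have convergent Puiseux expansions at $\mu=0$ and at $\mu=\infty$. Let $\mu^{\alpha_0}$ and $\mu^{\alpha_\infty}$ be the leading powers of $h(x(\mu))$ at the two ends. Put $\chi=\alpha_0-\alpha_\infty\in\mathbb Q$.

**Theorem 3.2** (Gauss–Bonnet theorem for the central trajectory).

(a) *For every hyperbolic program, $2|\xi|^2-\kappa^2$ is absolutely integrable in $\tau$, and*

$$\int_{-\infty}^\infty\left(2|\xi|^2-\kappa^2\right)d\tau=\frac\chi6.$$

(b) *For every hyperbolic program,*

$$\int_0^\infty\left(\|H_{\mathcal D}\|^2-\|H^*_{\mathcal P}\|^2\right)t^3\,dt\ \ge\ \frac23\,\chi,$$

*where the left side may be $+\infty$. Equality holds for symmetric cone programs.*

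(c) *Fix $h$. Equality holds in (b) for all strictly feasible data $(\mathbf T,c,d)$ if and only if $\Omega$ is symmetric and $F=-\sum_jc_j\log\det_j+\text{const}$. Here $c_j>0$, and the $\det_j$ are the determinants of the simple factors.*

*Proof.* (a) We have $g=d\log h(x(\mu))/d\tau$. Differentiate the Puiseux series term by term. For some $a>0$, the functions $g-\alpha_0$, $\dot g$ and $\ddot g$ are $O(\mu^a)$ as $\mu\to0$. Similarly $g-\alpha_\infty$, $\dot g$ and $\ddot g$ are $O(\mu^{-a})$ as $\mu\to\infty$. So $\ddot g-\dot g$ is absolutely integrable, with integral $\alpha_0-\alpha_\infty$. Now apply (12).

(b) By Proposition 2.1 and (9), the left side equals

$$4\int\left(|\xi|^2-|\eta|^2\right)d\tau=\frac23\chi+\frac23\int W(u)\,d\tau.$$

Lemma 2.3 gives the claim.

(c) Barriers of the stated form have $W=0$. This follows from Lemma 2.3, because $W$ is additive over direct products and is multiplied by $c_j$ when the barrier is.

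Conversely, suppose equality always holds. Take $x\in\Omega$ and $w$ with $(w,x)_x\ne0$. Choose $\mathbf T=\mathbb Rw$, $d=x$ and $c=-F'(x)$. Then $x(1)=x$, and $u$ is a nonzero multiple of $w$ at that point. Since $W(u)$ is continuous and nonnegative with integral zero, $W_x(w)=0$. By continuity $W\equiv0$.

The Levi-Civita derivative of $F'''$ for the Hessian metric is the symmetric tensor

$$F_{ijkl}-\tfrac12F^{ab}\left(F_{ija}F_{klb}+F_{ika}F_{jlb}+F_{ila}F_{jkb}\right).$$

Its quartic form is $W$, so $F'''$ is parallel. Hildebrand [7] proved that a logarithmically homogeneous function with positive definite Hessian and parallel third derivative agrees locally with a function of the stated form on a symmetric cone. The two functions are analytic, so they agree on the intersection of the two cones. Each tends to infinity at the boundary of its own cone, so the cones coincide. ∎

**Proposition 3.3.** *For an LP, $\alpha_0$ is the number of variables that vanish on the optimal face, and $\alpha_\infty$ is the number of variables that are unbounded on $\mathcal P$. For an SDP with a strictly complementary solution $(x^*,s^*)$, we have $\alpha_0=\operatorname{rank}s^*$. For any hyperbolic program with $\mathcal P$ bounded, $\alpha_\infty=0$.*

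*Proof.* For the SDP, choose a basis in which $x^*$ and $s^*$ are supported on complementary diagonal blocks $B$ and $N$. Orthogonality gives $\langle s(\mu),x^*\rangle+\langle s^*,x(\mu)\rangle=\theta\mu$. Hence $x(\mu)_{NN}$ and $s(\mu)_{BB}$ are $O(\mu)$.

Fischer's inequality gives $\det x=O(\mu^{|N|})$ and $\det s=O(\mu^{|B|})$ as $\mu\to0$. Their product is $\mu^\theta$, so $\alpha_0=|N|$. An LP is the diagonal case, and it always has a strictly complementary solution.

For an LP, Tucker's theorem provides nonnegative $\bar x\in\mathbf T$ and $\bar s\in\mathbf T^*$ with complementary supports $R$ and $R^c$. The set $R$ indexes the unbounded variables. Both $\langle s(\mu),\bar x\rangle$ and $\langle\bar s,x(\mu)\rangle$ are constant. So $s_i$ is bounded for $i\in R$, and $x_i$ is bounded for $i\notin R$. Now use $x_is_i=\mu$ and $x,s=O(\mu)$ as $\mu\to\infty$. The variable $x_i$ has order $\mu$ on $R$ and order $1$ off $R$.

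If $\mathcal P$ is bounded, then $h(x(\mu))$ is bounded. It is also nondecreasing because $g\ge0$. Hence $\alpha_\infty=0$. ∎

### 3.3 First consequences

Let $\kappa_0,\xi_0,\eta_0$ be the limits of $\kappa,|\xi|,|\eta|$ as $\mu\to0$. They exist because these functions are bounded and semialgebraic.

**Corollary 3.4.** *For every hyperbolic program, $\kappa_0=\sqrt2\,\xi_0$. For every symmetric cone program, $\xi_0=\eta_0$, and therefore*

$$\lim_{t\to\infty}\frac{I_{\mathcal P}(1,t)}{\log t}=\lim_{t\to\infty}\frac{I_{\mathcal D}(1,t)}{\log t}=2^{-1/4}\lim_{t\to\infty}\frac{I_{PD}(1,t)}{\log t}.$$

*Proof.* The integrand in Theorem 3.2(a) has a limit and is integrable, so the limit is zero. For symmetric cones use $\kappa^2=|\xi|^2+|\eta|^2$. ∎

No strict complementarity or nondegeneracy is assumed here. The next corollary relates the formula to the exponent $1/4$ in the heuristic analysis of [12]. Put $E_{\mathcal D}=\int_{\mathbb R}|\xi|^2d\tau$ and $E_{\mathcal P}=\int_{\mathbb R}|\eta|^2d\tau$.

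**Corollary 3.5.** *For every symmetric cone program:*

(a) $\max\{I_{PD}(0,\infty),\ \sup|p|^{1/2}\}\ge(|\chi|/6)^{1/4}$.

(b) *If $E_{\mathcal P}$ and $E_{\mathcal D}$ are finite, and the smaller is at most $1-\epsilon$ times the larger for some $\epsilon\in(0,1]$, then $I_{PD}(t_1,t_2)\le(\theta/(3\epsilon))^{1/4}L^{3/4}$.*

*Proof.* For (a), Theorem 3.2 gives $|\chi|/6\le\int|p|^2d\tau\le I_{PD}(0,\infty)\sup|p|^{3/2}$.

For (b), $|E_{\mathcal D}-E_{\mathcal P}|=|\chi|/6\le\theta/6$. Hence $\int|p|^2d\tau\le\theta/(3\epsilon)$, and Hölder's inequality applies. ∎

## 4 Comparison of the Curvature Integrals

### 4.1 A differential inequality

Theorem 3.2 concerns squares of curvatures, whereas iteration counts involve square roots. We pass between them using (12). Where $|\xi|$ is much smaller than $\kappa$, the quantity $y=(u,\xi)$ grows quickly, and a large $|y|$ forces $|\xi|$ to grow.

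**Lemma 4.1.** *Consider a hyperbolic program with $\kappa>0$. Let $A(\tau)>0$ be smooth with $|\dot A|\le\ell A$, and let*

$$S=\{\tau:\kappa^2\le2\sqrt\theta\,\ell\,|\xi|\}.$$

*There is a locally Lipschitz function $\Psi$ with $|\Psi|\le A/2$ such that, almost everywhere,*

$$A\ell\le\dot\Psi+6A\ell\,\frac{|\xi|^2}{\kappa^2}+\frac32A\ell\,\mathbf 1_S.\tag{13}$$

*Proof.* Put $z=y\ell/\kappa^2$. The derivative of $\log(\ell/\kappa^2)$ with respect to $\log\kappa$ lies in $[-2,0]$. By (12) and Lemma 2.4,

$$\dot z\ge3\ell-6\ell|\xi|^2/\kappa^2-3\ell|z|.$$

Let $\zeta$ be $z$ truncated to $[-\frac12,\frac12]$, and put $\Psi=A\zeta$. Where $|z|<\frac12$, we have

$$\dot\Psi\ge A\dot z-\tfrac12A\ell\ge A\ell-6A\ell|\xi|^2/\kappa^2.$$

Where $|z|\ge\frac12$, we have $\dot\zeta=0$ almost everywhere, so $\dot\Psi\ge-\frac12A\ell$. Such points lie in $S$, because there $\kappa^2/\ell\le2|y|\le2\sqrt\theta\,|\xi|$. ∎

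We also need a version of the curvature integral suited to steps of finite length. For $k>0$ define $\Lambda(k)>0$ by

$$4k\sinh^2(\Lambda(k)/2)=1,$$

and put $\Lambda(0)=\infty$. For LP, $\Lambda(\kappa)$ is the length in $\tau$ of an MTY predictor step from a central point with opening one. It behaves like $k^{-1/2}$ for large $k$ and like $\log(1/k)$ for small $k$. Over the interval corresponding to $[t_1,t_2]$, put

$$J=\int\frac{d\tau}{\Lambda(\kappa)},\qquad J_{\mathcal D}=\int\frac{d\tau}{\Lambda(|\xi|)}.$$

The function $\Lambda$ is decreasing, and $\sqrt{1+4k}=\coth(\Lambda(k)/2)$. For $M\ge1$,

$$\frac1{\Lambda(k)}\le\frac12+\sqrt k,\qquad \Lambda(k)\le\sqrt M\,\Lambda(Mk),\qquad \Lambda\!\left(\frac{k^2}{\sqrt{1+4k}}\right)\le2\Lambda(k).\tag{14}$$

The first inequality follows from $\tanh a\le a$, and the second from concavity of $\operatorname{arsinh}$. The third follows from $16\sinh^3a\cosh a\le4\sinh^22a$.

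Since $dk/d\Lambda=-k\sqrt{1+4k}$, Lemma 2.4 gives, when $\kappa>0$,

$$\left|\frac d{d\tau}\Lambda(\kappa)\right|\le1.\tag{15}$$

### 4.2 The comparison theorem

**Theorem 4.2.** *For every hyperbolic program and $0<t_1<t_2<\infty$:*

(a) $I_{PD}\le\int\kappa^{1/2}d\tau\le8+121\,\theta^{1/4}I_{\mathcal D}$.

(b) $J_{\mathcal D}\le J\le\frac12+11\,\theta^{1/4}J_{\mathcal D}$.

(c) $J\le\frac12+6L+9\,\theta^{1/6}L^{1/3}I_{\mathcal D}^{2/3}$.

*Part (a) holds on $(0,\infty)$ without the term $8$. For a symmetric cone program, (a) also holds with $I_{\mathcal P}$ in place of $I_{\mathcal D}$.*

*Proof.* The case $\kappa\equiv0$ is trivial, so assume $\kappa>0$. We repeatedly use $|\xi|\le\kappa$ and $\kappa^{1/2}\le\ell/2$.

(a) Apply Lemma 4.1 with $A=\kappa/\ell^2\le\frac14$. This is allowed because $d\log A/d\log\kappa=\ell^{-2}\le1$. We have $|\xi|^2/(\kappa\ell)\le\frac12|\xi|^{1/2}$. On $S$ we have $\kappa/\ell\le\sqrt2\,\theta^{1/4}|\xi|^{1/2}$. Hence

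$$\kappa/\ell\le\dot\Psi+\left(3+\tfrac3{\sqrt2}\right)\theta^{1/4}|\xi|^{1/2},\qquad|\Psi|\le\tfrac18.\tag{16}$$

This controls $\kappa^{1/2}$ where $\kappa$ is large. For small $\kappa$ we use

$$m=\sum_i(1-2\lambda_i)\pi_i^2,\qquad |m|\le\ell\kappa^2.$$

The summand has derivative $2\pi_i-10\pi_i^2$ with respect to $\lambda_i$. By (10),

$$\dot m\ge2\kappa^2-4|\xi|^2-10\kappa^3.$$

Put $\Phi=m\kappa^{-3/2}\ell^{-2}$, so that $|\Phi|\le\kappa^{1/2}/\ell\le\frac12$. The $\tau$-derivative of $\log(\kappa^{-3/2}\ell^{-2})$ is at most $(\frac32+4\kappa/\ell^2)\ell$ in absolute value. Multiplying this by $\ell\kappa^2$ gives $(\frac32+10\kappa)\kappa^2$. Therefore

$$\dot\Phi\ge\frac{(\frac12-20\kappa)\kappa^2-4|\xi|^2}{\kappa^{3/2}\ell^2}\ge\frac{\kappa^{1/2}}2-\frac{22\kappa^{3/2}}{\ell^2}-4|\xi|^{1/2}\ge\frac{\kappa^{1/2}}2-\frac{11\kappa}\ell-4|\xi|^{1/2}.$$

Combining this with (16) gives

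$$\kappa^{1/2}\le\frac d{d\tau}(2\Phi+22\Psi)+121\,\theta^{1/4}|\xi|^{1/2}.$$

Since $|2\Phi+22\Psi|\le4$, integration proves (a).

If $I_{\mathcal D}(0,\infty)$ is finite, so is $\int_{\mathbb R}\kappa^{1/2}d\tau$. Then $\kappa\to0$ along sequences $\tau\to\pm\infty$. Along them $\Phi$ and $\Psi$ tend to zero, so the boundary terms vanish.

For a symmetric cone, the dual problem is again a symmetric cone program. Its trajectory is $s(\mu)$, and passing to it exchanges $|\xi|$ and $|\eta|$.

(b) The left inequality follows from $|\xi|\le\kappa$. Write $\Lambda=\Lambda(\kappa)$, and apply Lemma 4.1 with

$$A=\frac1{\ell\Lambda}=\frac{\tanh(\Lambda/2)}\Lambda\le\frac12.$$

This is allowed by (15), since $|d\log A/d\Lambda|=1/\Lambda-1/\sinh\Lambda\le1/\Lambda\le\ell$.

The second inequality of (14) gives $|\xi|^2/(\kappa^2\Lambda)\le1/\Lambda(|\xi|)$. Thus

$$\frac1\Lambda\le\dot\Psi+\frac6{\Lambda(|\xi|)}+\frac3{2\Lambda}\mathbf 1_S,\qquad|\Psi|\le\tfrac14.\tag{17}$$

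On $S$, (14) gives

$$\Lambda(|\xi|)\le\sqrt2\,\theta^{1/4}\Lambda(2\sqrt\theta\,|\xi|)\le\sqrt2\,\theta^{1/4}\Lambda(\kappa^2/\ell)\le2\sqrt2\,\theta^{1/4}\Lambda.$$

Since $6+3\sqrt2<11$, integrating (17) proves (b).

(c) On $S$, either $\kappa\le1$ or $\kappa^{3/2}\le2\sqrt{5\theta}\,|\xi|$. So $1/\Lambda\le\frac32+2\theta^{1/6}|\xi|^{1/3}$ on $S$. Also $1/\Lambda(|\xi|)\le\frac12+\theta^{1/6}|\xi|^{1/3}$, because $|\xi|\le\theta$. Hence (17) gives

$$1/\Lambda\le\dot\Psi+6+9\,\theta^{1/6}|\xi|^{1/3}.$$

Integrate and use $\int|\xi|^{1/3}d\tau\le L^{1/3}I_{\mathcal D}^{2/3}$. ∎

### 4.3 Two examples

**Proposition 4.3.** *For every integer $n\ge1$ there is an LP with $\theta=2n$ such that*

$$I_{PD}(0,\infty)\ge n/8,\qquad I_{\mathcal P}(0,\infty)\le2\pi n^{3/4}.$$

*Its dual satisfies the same bounds with $I_{\mathcal D}$ in place of $I_{\mathcal P}$. Hence the exponent $1/4$ in Theorem 4.2(a) cannot be lowered.*

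*Proof.* Minimize $\sum_{j\le n}4^jx_j$ over the standard simplex in $\mathbb R^{2n}$. On the trajectory $s_i=c_i+\nu$, where $\nu$ ranges over $(0,\infty)$. Put

$$a_i=\frac\nu{c_i+\nu},\qquad S_k=\sum_ia_i^k,\qquad \rho=S_1/S_2.$$

Since $a_i=1$ for $i>n$, we have $n\le S_2\le S_1\le2n$ and $1\le\rho\le2$. The constraint $\sum x_i=1$ reads $\mu=\nu/S_1$. It follows that $d\tau=\rho^{-1}d\log\nu$.

Divide coordinates by those of $x$. The metric becomes Euclidean, $\circ$ becomes the elementwise product, and $\mathbf T$ becomes $a^\perp$. Thus $v=\rho a$, $p_i=v_i(1-v_i)$, and

$$|\eta|=\frac{|\sum p_ia_i|}{\sqrt{S_2}}=\frac{\rho\,(S_1S_3-S_2^2)}{S_2^{3/2}}.$$

Now

$$S_1S_3-S_2^2=S_1\min_b\sum a_i(a_i-b)^2\le S_1\sum a_i(1-a_i).$$

So $|\eta|\le4n^{-1/2}\sum_{j\le n}a_j(1-a_j)$. Each $j\le n$ has $\int\sqrt{a_j(1-a_j)}\,d\log\nu=\pi$. This gives $I_{\mathcal P}\le2\pi n^{3/4}$.

The $n$ intervals $4^j/7\le\nu\le4^j/3$ are disjoint. On the $j$th, $v_j\in[\frac18,\frac12]$, so $|p|\ge7/64$. Each interval contributes at least $\frac12\sqrt{7/64}\,\log(7/3)>\frac18$ to $I_{PD}$. ∎

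**Proposition 4.4.** *There is a hyperbolic program with $\dim\mathbf E=\theta=3$ for which $H^*_{\mathcal P}\equiv0$ and $I_{\mathcal D}(t_1,t_2)\ge L/\sqrt8$.*

*Proof.* Take $h=(x_0x_2-x_1^2)x_1$ on the cone $\{x_0>0,\ x_1>0,\ x_0x_2>x_1^2\}$. Minimize $x_2$ subject to $x_0=1$. The trajectory is

$$x(\mu)=\left(1,\sqrt{\mu/2},\ 3\mu/2\right),\qquad s(\mu)=(3\mu/2,\ 0,\ 1).$$

Hence $\eta=0$, while $2|\xi|=|\mu^2x''|_x\ge|\mu^2x_1''/x_1|=\frac14$. ∎

The same problem can be posed over $3\times3$ positive semidefinite matrices with the same $x(\mu)$. Then $g\equiv3/2$, and (11) forces $|\eta|=|\xi|$ at every point. So the imbalance in Proposition 4.4 comes from the choice of cone.

## 5 The Number of Iterations for Hyperbolic Programs

### 5.1 A predictor-corrector algorithm

For $x\in\mathcal P$ let

$$\delta(x,\mu)=\sup\{|\langle c,k\rangle/\mu+F'(x)[k]|:k\in\mathbf T,\ |k|_x\le1\}$$

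be the Newton decrement. We use two standard facts [14, Section 4.1]. If $\delta=\delta(x,\mu)<1$, then $|x-x(\mu)|_x\le\delta/(1-\delta)$. Also, a full Newton step stays in $\mathcal P$ and has decrement at most $(\delta/(1-\delta))^2$.

At any $x\in\mathcal P$ put $\hat u=\Pi_xx$. Let $\hat\lambda_i$ be its eigenvalues at $x$, and put

$$\hat\kappa^2=\sum_i\hat\lambda_i^2(1-\hat\lambda_i)^2=F''[\hat u,\hat u]+F'''[\hat u,\hat u,\hat u]+\tfrac16F''''[\hat u,\hat u,\hat u,\hat u].$$

The last expression needs only the univariate polynomial $a\mapsto h(x+a\hat u)$. No eigenvalue has to be computed.

**Lemma 5.1.** *Let $\epsilon=\delta(x,\mu)$, and let $0\le\alpha<1$ satisfy $\alpha^2\hat\kappa<1-\alpha$. Then $z=x-\alpha\hat u\in\mathcal P$ and*

$$\delta\big(z,(1-\alpha)\mu\big)\le\frac{\alpha^2\hat\kappa+2\epsilon}{1-\alpha}.$$

*Proof.* The numbers $1-\alpha\hat\lambda_i$ and $1-\alpha(1-\hat\lambda_i)$ have sum $2-\alpha$. Their product is $1-\alpha+\alpha^2\hat\lambda_i(1-\hat\lambda_i)>0$. So both lie in $(0,2)$, and $z\in\mathcal P$.

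Let $k\in\mathbf T$, and represent $\hat u,k$ at $x$ by $\operatorname{diag}(\hat\lambda_i)$ and $V$. Since $x-\hat u$ is orthogonal to $\mathbf T$, we have $\sum(1-\hat\lambda_i)V_{ii}=0$. Hence

$$\langle c,k\rangle/\mu=\sum_i\big(1-\alpha(1-\hat\lambda_i)\big)V_{ii}+R,\qquad|R|\le\epsilon|k|_x\le2\epsilon|k|_z,$$

where the last step uses (8). By (7),

$$\frac{\langle c,k\rangle}\mu+(1-\alpha)F'(z)[k]=\alpha^2\sum_i\hat\lambda_i(1-\hat\lambda_i)\frac{V_{ii}}{1-\alpha\hat\lambda_i}+R.$$

By Cauchy–Schwarz and (7), the sum is at most $\hat\kappa|k|_z$ in absolute value. Divide by $1-\alpha$. ∎

**[A Predictor-Corrector Algorithm]**

1. Start with $\mu=1/t_1$ and $x\in\mathcal P$ such that $\delta(x,\mu)\le8\cdot10^{-4}$.
2. Compute $\epsilon=\delta(x,\mu)$, $\hat u$ and $\hat\kappa$. Let $\sigma$ be the largest number in $[0,\log(\mu t_2)]$ with
$$\hat\kappa(e^\sigma-1)^2+2\epsilon e^{2\sigma}\le\tfrac1{10}.\tag{18}$$
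3. (Predictor) Replace $x$ by $x-(1-e^{-\sigma})\hat u$ and $\mu$ by $e^{-\sigma}\mu$.
4. (Corrector) Take two full Newton steps for the new $\mu$.
5. Stop if $\mu=1/t_2$. Otherwise return to step 2.

Condition (18) is a quadratic inequality in $e^\sigma$, so no line search is needed. By Lemma 5.1, the decrement after step 3 is at most $e^{-\sigma}/10$. Each Newton step takes a decrement $\delta\le1/10$ to at most $2\delta^2$. So after step 4,

$$\delta(x,\mu)\le8\cdot10^{-4}e^{-4\sigma}.\tag{19}$$

Thus every iteration is well defined and has $\sigma>0$.

### 5.2 The iteration count

We first compare the curvature seen by the algorithm with that of the trajectory.

**Lemma 5.2.** *If $\epsilon=\delta(x,\mu)\le10^{-3}$ and $\kappa$ is the spectral curvature at $x(\mu)$, then $|\hat\kappa-\kappa|\le6\epsilon(1+4\kappa)$.*

*Proof.* Put $\bar x=x(\mu)$, $\Delta=x-\bar x$ and $r=|\Delta|_{\bar x}$. By the first standard fact and (8), $r\le\epsilon/(1-2\epsilon)\le1.01\epsilon$.

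Let $x_a=\bar x+a\Delta$ for $0\le a\le1$. Represent $u,\Delta$ at $\bar x$ by $U,V$. The eigenvalues of $u$ at $x_a$ are those of $(I+aV)^{-1/2}U(I+aV)^{-1/2}$. They are therefore at most $\ell/(1-r)$ in absolute value. By (6),

$$|F'''(x_a)[u,k,k]|\le\frac{2\ell}{1-r}|k|^2_{x_a}\quad\text{for all }k.$$

The same bound holds for the norm of the symmetric bilinear form $F'''(x_a)[u,\cdot,\cdot]$.

For $k\in\mathbf T$ we have $F''(x)[\hat u,k]=-F'(x)[k]$ and $F''(\bar x)[u,k]=-F'(\bar x)[k]$. Hence

$$(\hat u-u,k)_x=-\int_0^1\big(F''(x_a)[\Delta,k]+F'''(x_a)[\Delta,u,k]\big)\,da.$$

Take $k=\hat u-u$ and use (8) to compare norms. This gives $|\hat u-u|_x\le3.1\,\ell r$.

We now apply the Hoffman–Wielandt inequality twice, with eigenvalues in increasing order. First represent $u$ and $\hat u$ at $x$. Their eigenvalue vectors at $x$ differ by at most $3.1\,\ell r$ in Euclidean norm.

Next, $\|(I+V)^{-1/2}-I\|_F\le0.51r$. So the eigenvalue vectors of $u$ at $x$ and at $\bar x$ differ by at most $1.1\,\ell r$. Altogether $\|\hat\lambda-\lambda\|_2\le5\ell\epsilon$.

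Finally,

$$\hat\lambda_i(1-\hat\lambda_i)-\pi_i=(\hat\lambda_i-\lambda_i)(1-\lambda_i-\hat\lambda_i),\qquad|1-\lambda_i-\hat\lambda_i|\le\ell+5\ell\epsilon.$$

Thus $|\hat\kappa-\kappa|\le6\ell^2\epsilon$. ∎

**Theorem 5.3.** *For every hyperbolic program and $0<t_1<t_2<\infty$, the number $N$ of iterations of the algorithm, in exact arithmetic, satisfies*

$$\tfrac12J\le N\le16J+\log_2(1+L)+1.$$

*Proof.* Let $\sigma_j,\epsilon_j,\kappa_j$ be the values of $\sigma,\epsilon,\kappa$ in iteration $j=1,2,\dots$. Put $\Lambda_j=\Lambda(\kappa_j)$ and $\sigma_0=0$. Lemma 5.2 gives

$$\hat\kappa\le2\kappa_j+6\epsilon_j,\qquad\kappa_j\le2\hat\kappa+12\epsilon_j.$$

When $\kappa_j>0$, put $a=\kappa_j^{-1/2}$, so that $\Lambda_j=2\operatorname{arsinh}(a/2)$. Comparing derivatives in $a$ shows that

$$\log(1+0.8a)\le0.8\Lambda_j,\qquad\log(1+a/\sqrt{40})\ge\Lambda_j/15.\tag{20}$$

The second comparison uses $1+a\le\sqrt5\,\sqrt{1+a^2/4}$.

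*Upper bound.* In every iteration except the last, (18) is an equality. Hence

$$2\kappa_j(e^{\sigma_j}-1)^2+8\epsilon_je^{2\sigma_j}\ge\tfrac1{10},$$

and one of the following holds.

(i) $\kappa_j(e^{\sigma_j}-1)^2\ge1/40$. Then $\sigma_j\ge\Lambda_j/15$ by (20).

(ii) $\epsilon_je^{2\sigma_j}\ge1/160$. Then (19) gives $e^{2\sigma_j}\ge7.8\,e^{4\sigma_{j-1}}$, so $\sigma_j\ge2\sigma_{j-1}+1$.

An initial run of iterations satisfying (ii) has $\sigma_j\ge2^j-1$. Its length is therefore at most $\log_2(1+L)$.

Suppose $\sigma_{j-1}\ge\Lambda_{j-1}/15$ and iteration $j$ satisfies (ii). By (15),

$$\Lambda_j\le\Lambda_{j-1}+\sigma_{j-1}\le16\sigma_{j-1}\le8\sigma_j.$$

So from the first occurrence of (i) onward, every iteration except the last has $\sigma_j\ge\Lambda_j/15$. By (15), each of these contributes to $J$ at least

$$\int_0^{\sigma_j}\frac{db}{\Lambda_j+b}\ge\log\frac{16}{15}\ge\frac1{16}.$$

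There are at most $16J$ of them.

*Lower bound.* We may assume $\kappa>0$. In every iteration, (18) gives

$$\kappa_j(e^{\sigma_j}-1)^2\le2\hat\kappa(e^{\sigma_j}-1)^2+12\epsilon_je^{2\sigma_j}\le0.6.$$

So $\sigma_j\le0.8\Lambda_j$ by (20). By (15), the iteration contributes to $J$ at most $\int_0^{\sigma_j}db/(\Lambda_j-b)\le\log5<2$. ∎

Theorems 4.2 and 5.3 together express the count through the embedding curvature.

**Corollary 5.4.** *Under the assumptions of Theorem 5.3,*

$$\tfrac12J_{\mathcal D}\le N\le176\,\theta^{1/4}J_{\mathcal D}+\log_2(1+L)+9,$$

*and $N=O\big(1+L+\theta^{1/6}L^{1/3}I_{\mathcal D}^{2/3}\big)$ with an absolute constant.*

Since $I_{\mathcal D}\le\sqrt\theta\,L$, the last bound is never worse in order than the classical $O(1+\sqrt\theta\,L)$. It improves on that bound when $\theta$ is large and $I_{\mathcal D}$ is much smaller than $\sqrt\theta\,L$.

**Corollary 5.5.** *Fix a hyperbolic program and a starting point as in step 1, and let $t_2\to\infty$.*

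(a) *If $\xi_0=0$, then $N=O(\log\log t_2)$, with a constant depending on the instance.*

(b) *If $\xi_0>0$, then every limit point of $\Lambda(\sqrt2\,\xi_0)\,N/L$ lies in $[\frac12,16]$.*

*Let $x^*=\lim_{\mu\to0}x(\mu)$. Case (a) holds whenever $x(\mu)-x^*=O(\mu)$. In particular it holds if the minimum is sharp, that is, if $\langle c,x-x^*\rangle\ge\gamma\|x-x^*\|$ on $\mathcal P$ for some $\gamma>0$.*

*Proof.* By Corollary 3.4, $\kappa\to\sqrt2\,\xi_0$. In case (b) this gives $J/L\to1/\Lambda(\sqrt2\,\xi_0)$. In case (a) the Puiseux expansion gives $\kappa=O(\mu^a)$ for some $a>0$. Since $\Lambda(k)\ge\log(1/k)$, we get $J=O(\log L)$. Theorem 5.3 now gives both statements.

Suppose $x(\mu)-x^*=O(\mu)$. The Puiseux expansion of $x(\mu)$ then has no exponent in $(0,1)$. Hence $\mu^2x''=O(\mu^{1+a})$ for some $a>0$.

The eigenvalues of $x(1)$ at $x(\mu)$ are positive and sum to $\langle s(\mu),x(1)\rangle/\mu$. By (5), this is at most $2\theta/\mu$ for $\mu\le1$. So (8) gives $|k|_{x(\mu)}\le(2\theta/\mu)|k|_{x(1)}$ for all $k$. Therefore $2|\xi|=|\mu^2x''|_{x(\mu)}=O(\mu^a)$, and $\xi_0=0$.

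A sharp minimum gives the required rate because $\langle c,x(\mu)-x^*\rangle\le\theta\mu$. ∎

The hypothesis here concerns only $x(\mu)$. The Gauss–Bonnet identity supplies the control of $s(\mu)$ that the analysis of long steps requires.

## 6 Concluding discussion

On a symmetric cone, the total squared curvatures of the primal and dual trajectories differ by a quantity determined at the ends of the trajectory. On a hyperbolicity cone, the bending of $x(\mu)$ still controls the bending of $s(\mu)$. For every strictly feasible hyperbolic program, the iteration count of an explicit algorithm is a curvature integral, up to absolute factors and a doubly logarithmic term.

The results have limits. Theorem 5.3 concerns the algorithm of Section 5, counts iterations in exact arithmetic, and assumes a nearly central starting point. It is not a lower bound for other methods. We proved optimality of the exponent in Theorem 4.2(a), but not of those in parts (b) and (c).

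For barriers that are not hyperbolic we have only the local identity (11). That identity suggests asking which other cones admit a barrier of small parameter with $W\ge0$. It would also be useful to know whether this inequality alone is enough for the comparison in Section 4.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig: Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, Vol. 2 (2018).

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh: Interior point methods are not worse than simplex. arXiv:2206.08810.

[3] J.-P. Dedieu, G. Malajovich and M. Shub: On the curvature of the central path of linear programming theory. *Foundations of Computational Mathematics*, Vol. 5 (2005).

[4] J. A. De Loera, B. Sturmfels and C. Vinzant: The central curve in linear programming. *Foundations of Computational Mathematics*, Vol. 12 (2012).

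[5] O. Güler: Hyperbolic polynomials and interior point methods for convex programming. *Mathematics of Operations Research*, Vol. 22 (1997).

[6] J. W. Helton and V. Vinnikov: Linear matrix inequality representation of sets. *Communications on Pure and Applied Mathematics*, Vol. 60 (2007).

[7] R. Hildebrand: Hessian potentials with parallel derivatives. *Results in Mathematics*, Vol. 65 (2014).

[8] S. Kakihara, A. Ohara and T. Tsuchiya: Information geometry and primal-dual interior-point algorithms. Manuscript, November 2009.

[9] S. Kakihara, A. Ohara and T. Tsuchiya: Information geometry and interior-point algorithms in semidefinite programs and symmetric cone programs. *Journal of Optimization Theory and Applications*, Vol. 157 (2013).

[10] S. Kakihara, A. Ohara and T. Tsuchiya: Curvature integrals and iteration complexities in SDP and symmetric cone programs. *Computational Optimization and Applications*, Vol. 57 (2014).

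[11] A. S. Lewis, P. A. Parrilo and M. V. Ramana: The Lax conjecture is true. *Proceedings of the American Mathematical Society*, Vol. 133 (2005).

[12] S. Mizuno, M. J. Todd and Y. Ye: On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, Vol. 18 (1993).

[13] R. D. C. Monteiro and T. Tsuchiya: A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Mathematical Programming*, Vol. 115 (2008).

[14] Yu. Nesterov: *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] Yu. Nesterov and A. Nemirovski: Primal central paths and Riemannian distances for convex sets. *Foundations of Computational Mathematics*, Vol. 8 (2008).

[16] Yu. Nesterov and M. J. Todd: On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Foundations of Computational Mathematics*, Vol. 2 (2002).

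[17] Yu. Nesterov and L. Tunçel: Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems. *SIAM Journal on Optimization*, Vol. 26 (2016).

[18] A. Ohara, H. Ishi and T. Tsuchiya: Doubly autoparallel structure and curvature integrals: applications to iteration complexity for solving convex programs. *Information Geometry*, Vol. 7 (2024).

[19] A. Ohara and T. Tsuchiya: An information geometric approach to polynomial-time interior-point algorithms: complexity bound via curvature integral. Research Memorandum No. 1055, The Institute of Statistical Mathematics, 2007.

[20] J. Renegar: Hyperbolic programs, and their derivative relaxations. *Foundations of Computational Mathematics*, Vol. 6 (2006).

[21] G. Sonnevend, J. Stoer and G. Zhao: On the complexity of following the central path of linear programs by linear extrapolation II. *Mathematical Programming*, Vol. 52 (1991).

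[22] G. Zhao and J. Stoer: Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals. *Applied Mathematics and Optimization*, Vol. 27 (1993).
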